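# Deterministic Sorting and Routing in O(log p) Rounds on the Shuffle-Exchange Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized algorithms sort and route on the $p$-node shuffle-exchange network in $O(\log p)$ steps. The best deterministic bound, that of Sharesort, is larger by a factor of at least $\log\log p$. We close this gap for the number of communication rounds. For every power of two $p$ and every $w\ge\log p$, we sort $p$ strings of $w$ bits deterministically in $O(\log p)$ rounds, with messages and stored states of $O(w)$ bits and no precomputed tables. In particular, every permutation can be routed online in $O(\log p)$ rounds on this network of degree three. The algorithm is not comparison based. It uses local computation polynomial in $w$ per round, which we do not count, and its constants are very large. The main tool is a congestion-free way of moving every key to a position given by one of few linear maps. This tool yields both a sample and a data delivery algorithm.

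## 1 Introduction

Sorting and data exchange are the operations with which a distributed memory machine brings related data together. When many processing elements (PEs) hold few items each, their cost is mostly communication.

We consider $p$ PEs, each holding one string of $w\ge\log p$ bits. The string of rank $i$ has to end up on PE $i$. Sorting records by an integer key is a special case. So is *online permutation routing*, where the strings begin with distinct destinations that only their holders know.

Axtmann, Bingmann, Sanders and Schulz [2] trade message startups against the number of times the data is moved. Their AMS-sort moves the data $k$ times, using $O(k\sqrt[k]{p})$ startups for these moves. It relies on a random sample and on a black box that exchanges data between input-dependent pairs of PEs. They name better data exchange as the main open problem. We ask whether logarithmic cost is possible without randomness and without the black box, when each PE talks only to three fixed neighbors in a standard network.

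This is an old question about the shuffle-exchange network and its relatives, such as the butterfly. With randomization, $O(\log p)$ steps suffice for routing and sorting [15, 20, 21]. The deterministic bound was $O(\log^2p)$ [4] until Cypher and Plaxton [8] gave Sharesort in 1990. It takes $O(\log p\,(\log\log p)^2)$ steps, or $O(\log p\log\log p)$ steps with precomputation. To our knowledge, no deterministic $O(\log p)$ bound was known on these constant-degree networks, even for permutation routing with free local computation.

We prove such a bound for sorting, with a constant independent of the key length (Theorem 1). It matches the diameter of the network. We count communication rounds only. Unlike Sharesort, our algorithm inspects the bits of the keys and performs more than a constant number of word operations per round.

Section 4 develops the building blocks. The central one is the *sweep*, in which the items pass once through all address bits. At each stop, an item chooses its next address digit as a linear function of its key, in a way that avoids congestion. A key $x$ ends at position $A_Jx$, where $A_J$ is one of only about $p^{1/100}$ matrices.

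Section 5 undoes these linear maps using block moves and three small sorting problems, which solves data delivery. Section 6 shows that the keys used as local splitters during a sweep can replace a random sample. The result is a sample sort whose recursive calls have dimensions summing to at most $0.8\log p$, so its cost is a geometric series. Section 7 treats several items per PE and the $k$-level setting of [2].

## 2 Preliminaries

Logarithms are to base two, and $p=2^d$. We identify bit strings with vectors over $\mathbb F_2$, order strings of equal length lexicographically, and write $x[e]$ for the prefix of $x$ of length $e$. Ranks start at zero. We make the input items distinct by appending their initial addresses.

Throughout, $L$ is the smallest power of two with $L\ge20w$, and $\lambda=\log L$. An item together with its bookkeeping will always have $O(L)$ bits. Hidden constants depend on neither $p$ nor $w$.

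### 2.1 Model of Computation

In the shuffle-exchange network, a PE is linked to the addresses obtained from its own by rotating it by one position in either direction or by flipping its last bit. In a *round*, a PE sends and receives one message of $O(w)$ bits. It keeps $O(w)$ bits from one round to the next. It updates them by a fixed deterministic program that uses time and scratch space polynomial in $w$. The PE knows its address, $d$, $w$, and the round number.

In the single-ported model of [2], a message of $j$ words costs $\alpha+j\beta$. With words of $w$ bits, a round therefore costs communication time $O(\alpha+\beta)$.

We describe *normal* hypercube algorithms [14]. In each round, all PEs communicate across the same dimension. Consecutive rounds use equal or adjacent dimensions, and the sequence of dimensions does not depend on the input. The shuffle-exchange network runs such an algorithm with constant slowdown: it keeps each state at a rotated address, so that the current dimension is the last bit.

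A *$t$-cube* is a set of PEs whose addresses agree outside $t$ consecutive bit positions. Parallel cubes run the same procedure in lockstep. Changing to another dimension costs idle rounds, which our bounds include. A constant number of item slots per PE is simulated by a constant number of additional, local dimensions. Empty slots count as having key $\infty$.

### 2.2 Standard Operations and Columnsort

The following operations have normal algorithms with $O(t)$ rounds on a $t$-cube [4, 14, 17]:

- broadcasts, reductions and prefix sums, including segmented ones;
- *monotone routing*, which realizes any order-preserving partial permutation;
- fixed permutations of the address bits, and cyclic shifts;
- merging two sorted sequences.

If we can sort in a cube, we can also route any partial permutation in it, by sorting by destination and then routing monotonically. We can also let each item read from another one, by sorting the requests together with the data, broadcasting within segments, and routing the answers back.

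Leighton's columnsort [13] sorts a matrix with $c$ columns of height $h$, provided $c\mid h$ and $h\ge2c^2$. It sorts the columns four times. For powers of two, the remaining steps are two rotations of the address bits and two cyclic shifts. The column that wraps around skips the last sort.

**Lemma 1.** *Let $3\le t'\le t=O(t')$. Sorting on a $t$-cube reduces to $O(1)$ phases of sorting on the $t'$-cubes of its lowest dimensions, and $O(1)$ bit permutations and cyclic shifts within cubes.*

*Proof.* One application of columnsort reduces dimension $t$ to any dimension at least $(2t+1)/3$. A constant number of nested applications reaches $t'$. ∎

## 3 More Related Work

Deterministic $O(\log p)$ bounds are known on constant-degree networks built from expanders. Examples are Leighton's network [13], which is based on the AKS sorting network [1], and Upfal's multibutterfly for routing [23]. On complete networks, Goodrich [9] and Lenzen [16] obtain asymptotically optimal round bounds with many items per PE. Haeupler et al. [10] route deterministically on general networks within polylogarithmic factors of the optimum. Axtmann and Sanders [3] study practical algorithms for small inputs, including a hypercube quicksort with latency $O(\log^2p)$.

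Two lower bounds restrict what a solution can look like. Deterministic routing along paths that depend only on source and destination takes $\Omega(\sqrt p)$ steps at constant degree [5]. Comparator networks built from shuffles and unshuffles need depth $\Omega(\log p\log\log p/\log\log\log p)$ to sort [19]. Our paths depend on the other items, and we compute with the bits of the keys, so neither bound applies.

Several of our ingredients are known:

- Sorting polynomially sparse inputs in logarithmic time is due to Nassimi and Sahni [18].
- Moving whole rows is the *shared key sorting* problem of Cypher and Plaxton [8], whose logarithmic solution is nonconstructive. Our explicit solution uses two-phase routing [24].
- Lemma 5 uses the leftover hash argument [11] with one seed for all blocks of a block source [6, 25].
- Combining equal keys and retracing their paths follows Ranade [20].
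- Grouping by cosets is familiar from linear permutations in external memory [7].
- Our final cleanup step resembles one of Leighton and Plaxton [15].

The sweep and its two uses are the new parts.

## 4 Building Blocks

From now on we work in a $D$-cube, where $D\le d$, and write $N=2^D$. Note that $D\le L$.

### 4.1 Sorting in Small Cubes

In a cube of polynomially many PEs in $L$, we can split up the comparisons by bit position.

**Lemma 2.** *For $t=O(\lambda)$, items of $O(L)$ bits can be sorted on a $t$-cube in $O(t)$ rounds.*

*Proof.* By Lemma 1 we may assume that $g=2^t$ satisfies $g^2=O(L)$. Cut a copy of every key into $g$ chunks and send all chunks with number $j$ to PE $j$. This regular all-to-all exchange takes $t$ rounds, and each PE holds $O(L)$ bits throughout.

PE $j$ compares all pairs of its chunks, which gives a table of $g^2$ entries from $\{<,=,>\}$. A reduction that keeps the first entry different from $=$, followed by a broadcast, tells every PE the order of all keys. All PEs now compute the same switch setting of a Beneš network for the sorting permutation [14]. They execute it in $2t-1$ rounds. ∎

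### 4.2 Sorting Long Runs

View the cube as a matrix whose rows consist of $2^c$ consecutive PEs. To permute the rows, we run a randomized routing algorithm in every column, with all seeds represented. Each row then uses the columns in which it succeeds.

**Lemma 3.** *Fix $\delta>0$ and let $c\ge\delta D$. If the items in each row have equal keys, they can be sorted in $O(D)$ rounds.*

*Proof.* Bounded $D$ is covered by Lemma 2. Otherwise apply Lemma 1 to the row addresses, moving rows as units. It then suffices to sort sets of $2^a$ consecutive rows, where $a=\min(D-c,\lfloor c/3\rfloor)$. If $a\le2\lambda$, apply Lemma 2 in each column. So assume $a>2\lambda$.

First compute the rank $\pi(x)$ of each row $x$ in its set, breaking ties by address. We use the fast work-inefficient method of [2, Section 4.2]: key $j$ is broadcast along column $j$, and the comparison results are summed along the rows.

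The lowest $3a$ bits of a column number specify a polynomial $\varphi$ of degree at most two over $\mathrm{GF}(2^a)$. This field can be constructed deterministically in polynomial time [22]. For a random column, the values $\varphi(x)$ are uniform and 3-wise independent.

In every column, each row $x$ sends a probe to row $\pi(x)$ as follows. Choose offsets $0=o_0<\dots<o_\nu=a-2\lambda$ in steps of $\lambda$, where the last step may be shorter. Window $i$ consists of the row address bits $o_i,\dots,o_i+2\lambda-1$.

1. For $i=0,\dots,\nu-1$, move the probe within window $i$ so that the lowest $o_{i+1}$ bits of its position agree with $\varphi(x)$.
2. For $i=\nu-1,\dots,0$, move it within window $i+1$ so that all bits from $o_i+2\lambda$ upwards agree with $\pi(x)$.
3. Move it within window $0$ to $\pi(x)$.

In either step with index $i$, the probe only has to reach a prescribed cube of $\mu=2^{o_i+2\lambda-o_{i+1}}\ge L$ PEs. Each PE offers four slots, and probes in excess of $4\mu$ are dropped. By Lemma 2, each step takes $O(\lambda)$ rounds, so all steps take $O(a)$ rounds.

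Fix $x$ and choose a random column. In step 1, a probe $x'$ competes with $x$ only if two conditions hold: $x'$ agrees with $x$ from bit $o_i+2\lambda$ upwards, and $\varphi(x')$ agrees with $\varphi(x)$ in the lowest $o_{i+1}$ bits. Fewer than $2^{o_i+2\lambda}$ other probes satisfy the first condition. They satisfy the second pairwise independently, each with probability $2^{-o_{i+1}}$. The number satisfying both thus has mean and variance at most $\mu$. By Chebyshev's inequality, it reaches $4\mu$ with probability at most $1/(9\mu)\le1/(9L)$.

The same holds in step 2, with $\pi(x')$ and $\pi(x)$ in the first condition. There are at most $2L$ steps. Hence every row succeeds in at least $7/9$ of the columns.

Each probe records its slot in every window, using $O(a)$ bits in total. Successful probes retrace their paths, so every row learns its successful columns. It moves half of its items to these columns by monotone routing and sends them along the recorded paths. Monotone routing in the target row restores their columns. The other half follows in the same way. ∎

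A *run* is a maximal interval of items with equal keys.

**Lemma 4.** *Fix $\delta>0$. A sequence with at most $N^{1-\delta}$ runs can be sorted in $O(D)$ rounds. In particular, this holds for any $N^{1-\delta}$ items.*

*Proof.* Pack the items into an initial interval of PEs and let $c=\lfloor\delta D/2\rfloor$. Sort the full rows with a single key by Lemma 3. Every other nonempty row contains the end of a run, so these rows hold at most $N^{1-\delta}2^c\le2^{D-c}$ items. Give each such item a row of its own, filled with copies, and apply Lemma 3 again. Discard the extra copies and merge the two sequences. ∎

### 4.3 Balanced Linear Hashing

We next assign nearly uniformly distributed digits to distinct keys. Each digit is a linear function of the key, and that function has a description much shorter than the digit. Put $K=400$ and

$$q=L^K,\qquad Q=q^K=2^m,\qquad R=L^{K+7},\qquad g_i=R^{K-i+2}L^4\quad(0\le i\le K).$$

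A *seed* is a pair $\sigma=(\sigma_1,\sigma_2)\in\mathrm{GF}(R)^2$. For a string $y$ of at most $L$ bits, let $P_y$ be the polynomial whose coefficients are the bits of $y$, starting with the constant term. Let $f_\sigma(y)$ consist of the first $\log q$ bits of $\sigma_1P_y(\sigma_2)$. If neither of $y,y'$ is a prefix of the other, then $P_y-P_{y'}$ is nonzero and has degree less than $L$. Therefore

$$\Pr_\sigma[f_\sigma(y)=f_\sigma(y')]\le 1/q+L/R.\tag{1}$$

For a fixed seed and fixed lengths $e_1,\dots,e_K$, the map

$$x\mapsto\bigl(f_\sigma(x[e_1]),\dots,f_\sigma(x[e_K])\bigr)\tag{2}$$

is $\mathbb F_2$-linear. We call its $m$-bit value a *digit*. The map is described by $2\log R+K\lambda\le4K\lambda=m/100$ bits. Choosing $\sigma_1=0$ gives the zero map.

Now let $x_0<\dots<x_{M-1}$ be keys of a common length $\ell\le L$, with $M\ge g_0$. Call $x_j$ an *$i$-splitter* if $g_i\mid j$. If $x$ is an $i$-splitter, let $y_i(x)=x$. Otherwise let $y_i(x)$ be the shortest prefix of $x$ that is not a prefix of any $i$-splitter. It can be computed from the $i$-splitters immediately before and after $x$.

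Our *hashing rule* applies (2) to $x_j$ with seed number $j\bmod R^2$ and lengths $e_i=|y_i(x_j)|$.

**Lemma 5.** *If $L\ge2K+2$, the digit of a uniformly chosen key has total variation distance at most $L^{-2}$ from the uniform distribution.*

*Proof.* Let $\mathcal Y_i$ be the set of values of $y_i$. We need three facts.

First, $\mathcal Y_i$ is prefix-free. Every proper prefix of a member is a prefix of an $i$-splitter, while no member shorter than $\ell$ is. So the keys with $y_i(x)=y$ are exactly those with prefix $y$. They form an interval that is a single $i$-splitter or contains none, and hence has at most $g_i$ keys.

Second, each member of $\mathcal Y_i$ is an $i$-splitter or arises from a prefix of one by flipping the last bit. Thus
$$|\mathcal Y_i|\le(\ell+1)\lceil M/g_i\rceil\le4LM/g_i.$$

Third, every $(i-1)$-splitter is an $i$-splitter. So $y_{i-1}(x)$ is the unique member of $\mathcal Y_{i-1}$ that is a prefix of $y_i(x)$. In particular, $y_i(x)$ determines it.

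Let $X$ be a uniform key and $Y_i=y_i(X)$. Suppose for the moment that $\sigma$ is uniform and independent of $X$. Condition on a value of $Y_{i-1}$ shared by $M'$ keys. Two independent copies of $Y_i$ then coincide with probability at most $g_i/M'$. The average of this bound over $Y_{i-1}$ is $|\mathcal Y_{i-1}|g_i/M\le4L/R$. By (1), the collision probability of $f_\sigma(Y_i)$ given $(\sigma,Y_{i-1})$ is at most $1/q+5L/R$ on average.

A distribution on $q$ values with collision probability $\gamma$ has distance at most $\frac12\sqrt{q\gamma-1}$ from uniform. Let $U_i$ be uniform and independent. By Jensen's inequality, $(\sigma,Y_{i-1},f_\sigma(Y_i))$ and $(\sigma,Y_{i-1},U_i)$ have distance at most
$$\tfrac12\sqrt{5qL/R}\le2L^{-3}.$$
The pair $(\sigma,Y_{i-1})$ determines the first $i-1$ components of the digit. We may therefore replace the components by uniform ones in the order $i=K,\dots,1$, at total cost $2KL^{-3}$.

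The rule actually assigns seeds cyclically. In an interval of $M'$ keys with the same $y_K$, each seed occurs $M'/R^2$ times, up to an error of less than one. This changes the distribution of $(Y_K,\sigma)$ by at most $|\mathcal Y_K|R^2/(2M)\le2L^{-3}$. That pair determines the digit, so the total distance is at most $(2K+2)L^{-3}\le L^{-2}$. ∎

### 4.4 The Sweep

Define $b$, $u$ and $s$ by
$$2^b=Qg_0L^2,\qquad u=\lceil D/100\rceil,\qquad s=2^u.$$
Both $b$ and $m$ are constant multiples of $\lambda$. Call $D$ *large* if $D\ge C\lambda$, where $C$ is a sufficiently large absolute constant. Then $L\ge D\ge C$ is large as well, and

$$s\ge L\,2^{b+2}.\tag{3}$$

The input of a sweep is at most one item per PE. The keys have a common length $\ell\le L$ and need not be distinct. The sweep collects items with equal keys into *groups*. Each group has a *leader*, which knows the size of the group. The other members are *passengers*. Initially, every item is a leader.

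There are $I=\lfloor(D-b)/m\rfloor+1$ stages. Stage $i=0,\dots,I-1$ works in the $b$-cubes on dimensions $im,\dots,im+b-1$, which we call windows. Each window does the following.

1. Unite the groups of leaders with equal keys. One of these leaders remains, and the others become passengers.
2. While the number $M$ of leaders without a digit is at least $g_0$, apply the hashing rule to them. For each digit value, let $\lceil M/Q\rceil$ of the keys that received it keep it, or all of them if there are fewer. The fewer than $g_0$ *leftover* leaders use the zero map.
3. Assign digits to the passengers cyclically.
4. Move every item to a PE whose address bits $im,\dots,im+m-1$ spell its digit, with at most two items per PE.

The *place* of an item consists of the lowest $Im$ bits of its final address. The *tag* $J$ of a final leader is the list of the maps (2) that it used.

If the keys are distinct, we also collect a *sample*. It consists of all keys that were ever a $K$-splitter or a leftover. In each stage, a key $x$ notes a length and a sample key:

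- A leftover notes $\ell$ and itself.
- Any other key notes $|y_K(x)|$ from the application of the rule in which it kept its digit. It also notes a $K$-splitter of that application that shares its first $|y_K(x)|-1$ bits.

The *depth* $e(x)$ is the largest length noted, and the *anchor* $a(x)$ is the key noted with it.

**Lemma 6.** *For large $D$, a sweep is well defined and takes $O(D)$ rounds. It has the following properties.*

**(a)** *There are at most $s$ possible tags, and at most $s$ items share a place. A leader with key $x$ and tag $J$ has place $A_Jx$, where $A_J$ is a matrix computable from $J$. Each key value occurs in at most $s^2$ groups.*

**(b)** *If the keys are distinct, the sample has at most $N/L$ keys, and each is the anchor of at most $s$ keys. For every string $y$, at most $s^2$ keys satisfy $x[e(x)]=y$.*

**(c)** *A backward sweep of $O(D)$ rounds returns all items to their initial PEs. It can give each item a value held by its leader and number the members of each group consecutively from zero. For distinct keys, it can give each item a value held by its anchor.*

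*Proof.* Suppose every window of a stage holds at most $B\le2^{b+1}$ items. By Lemma 5, an application of the hashing rule leaves at most an $L^{-2}$ fraction of its keys without a digit. Since $2^b=L^{O(1)}$, a fixed constant number of applications suffices. The number of items in a window that get any one digit is at most
$$(1+2L^{-2})B/Q+g_0+O(1)\le B/Q+6g_0.$$

A window of the next stage collects the items of one digit from each of $Q$ old windows. Its load is thus at most $B+6Qg_0=B+6\cdot2^b/L^2$. Initially $B\le2^b$, and there are at most $L$ stages. By induction, these load bounds stay below $2^b(1+6/L)\le2^{b+1}$. Likewise, no digit gets more than $2^{b+1}/Q$ items of a window, so step 4 is feasible.

A stage consists of $O(1)$ sorts and standard operations in windows. By Lemma 2, the sweep takes $O(Ib)=O(D)$ rounds.

(a) A tag has at most $Im/100\le u$ bits. Later stages do not change earlier digits, so $A_J$ is obtained by stacking the maps listed in $J$. Since $Im>D-b$, at most $2^{b+1}\le s$ items share a place. A key and a tag determine the place, which gives the bound $s^2$.

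(b) An application to $M\ge g_0$ keys has at most $2M/g_K$ $K$-splitters, and $M$ decreases geometrically. So one stage adds at most $4N/g_K+Ng_0/2^b\le N/L^2$ keys to the sample. A key shares a window with at most $L2^{b+1}\le s$ keys in total, which bounds the number of keys it anchors. Finally, the matrix $A_J$ used by $x$ reads only the first $e(x)$ bits. Hence $J$ and $x[e(x)]$ determine the place of $x$, and (a) gives the bound $s^2$.

(c) Each item records its slot before every stage, using $O(Ib)=O(D)$ bits. The stages can then be undone in reverse order by Lemma 2. A key reads from its anchor when the stage in which it noted that anchor is undone.

A leader that becomes a passenger records the stage and the leader that absorbed it. It also records an offset, namely the total size of the groups preceding its own in the union, with the group of the remaining leader counted first. When that stage is undone, the absorbing item already has its value and its number. The passenger reads both and adds its offset to the number. ∎

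## 5 Deterministic Data Delivery

Let $T(t)$ be the number of rounds that the algorithm of Section 6 takes on a $t$-cube. We deliver data using three recursive calls of that algorithm in small cubes.

Each call is used to *refine* an order. Suppose the items are sorted by a coarse key, and each value of this key occupies a segment of at most $2^t$ PEs. To sort by a finer key, prepend that key to the items and sort all aligned blocks of $2^t$ PEs. Then merge blocks $2j$ and $2j+1$ for all $j$, and afterwards blocks $2j+1$ and $2j+2$. No item leaves its segment. Each segment meets at most two blocks and is sorted once they have been merged. Refining therefore takes $T(t)+O(D)$ rounds.

Now suppose each PE holds an item with a destination $x\in\mathbb F_2^D$, and the destinations are distinct. Perform a sweep with the destinations as keys. Every item obtains a tag $J$ and a place $z=A_Jx$, which we pad with leading zeros to $D$ bits. Rotate the address bits so that the place is most significant, and pack the items one per PE. They are now sorted by $z$.

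Let $V\subseteq\mathbb F_2^D$ be spanned by the $2u$ least significant coordinates. Its cosets are aligned intervals of $s^2$ numbers, which we order in the natural way. The *tile* of an item is
$$\tau=(J,\ z+V+A_JV).$$
An item computes a canonical name of its tile by Gaussian elimination. We continue as follows.

1. Refine the order by $z+V$ to the order by $(z+V,J)$.
2. Sort by $\tau$, using Lemma 4.
3. Refine to the order by $(\tau,x+V)$.
4. Sort by $x+V$, using Lemma 4.
5. Refine to the order by $x$.

**Lemma 7.** *For large $D$, every permutation on a $D$-cube can be routed in $T(3u)+T(5u)+T(2u)+O(D)$ rounds.*

*Proof.* By Lemma 6(a), the segments in step 1 have at most $s|V|=2^{3u}$ items. There are at most $s\cdot N/s^2=N/s$ pairs $(z+V,J)$, and each determines $\tau$. So step 2 starts from at most $N/s\le N^{0.99}$ runs.

A tile comprises at most $|V|^2=s^4$ places, and hence at most $s^5=2^{5u}$ items. This bounds the segments in step 3.

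If two items have the same tag $J$ and destinations in the same coset of $V$, their places differ by an element of $A_JV$. They therefore lie in the same tile. After step 3, all items with the same pair $(J,x+V)$ are consecutive. There are at most $N/s$ such pairs, so Lemma 4 applies in step 4.

The segments in step 5 have $|V|=2^{2u}$ items. Afterwards each item is at its destination. ∎

## 6 Prefix Sample Sort

It remains to find destinations. We cut each key down to a prefix, its *label*. There should be few enough labels to rank them by Lemma 4, yet most labels should locate their keys fairly precisely. Testing every prefix of every key would take up to $L$ times the available space. For the sample, we can afford it.

Let the cube hold $N$ distinct keys of length $\ell<L$.

1. Perform a sweep to obtain the sample, the depths and the anchors.
2. For every sample key, create one item for each of its $\ell$ nonempty prefixes. Encode a prefix $y$ as $y10\cdots0$ with $\ell+1$ bits. Perform a forward and a backward sweep on these items, and *mark* those whose group has at least $s^3$ members.
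3. For every sample key $a$, let $t(a)$ be the length of its shortest prefix whose item is unmarked. It exists because the full key occurs only once. Reverse the first sweep so that each key $x$ learns $t(a(x))$. The label of $x$ is
$$x\bigl[\min\{e(x),\,t(a(x))\}\bigr].$$
4. Let $\tilde x$ be the label padded with zeros to length $\ell$. Perform a sweep with the keys $\tilde x$. Sort copies of the leaders, compute prefix sums of their group sizes, and return these sums to the leaders. A backward sweep then gives each item a distinct number $\rho(x)\in\{0,\dots,N-1\}$, consistent with the order of the $\tilde x$.

Put $E=\lceil s^7\sqrt N\rceil=O(N^{0.57})$.

**Lemma 8.** *For large $D$, these steps take $O(D)$ rounds, and all but at most $E$ keys satisfy $|\rho(x)-\operatorname{rank}(x)|\le E$.*

*Proof.* By Lemma 6(b), each sample key can be given $L$ consecutive PEs. So the prefix items can be created, and the values $t(a)$ collected, by standard operations.

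*There are few labels.* At most $N/s^3$ strings have a marked item. Removing the last bit from the label of $x$ leaves a string of length at most $e(x)-1$. This string is a prefix of $a(x)$ and is shorter than $t(a(x))$. So it is empty or has a marked item. Hence there are at most $2(N/s^3+1)\le4N/s^3$ labels.

By Lemma 6(a), the sweep in step 4 ends with at most $4N/s\le N^{0.995}$ leaders. Lemma 4 sorts their copies and also routes the answers back. This proves the round bound.

*No label is used often.* Fix a string $y$ and consider the keys $x$ with label $y$. By Lemma 6(b), at most $s^2$ of them have $|y|=e(x)$. For the others, $|y|=t(a(x))<e(x)$, so the anchor owns an unmarked item with string $y$. Such items lie in at most $s^2$ groups of fewer than $s^3$ members. Each anchor serves at most $s$ keys. In total, at most $s^2+s^6\le2s^6$ keys have label $y$.

*Most labels are precise.* Call a nonempty string *heavy* if it is a prefix of more than $\sqrt N$ keys. There are at most $L\sqrt N$ heavy strings. Call a key *bad* if its label is heavy, and *good* otherwise. By (3), the number of bad keys is at most $2Ls^6\sqrt N\le E/2$.

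Let $x$ be good. All keys in $[\tilde x,x]$ have the label of $x$ as a prefix, so there are at most $\sqrt N$ of them. Every key $x'<\tilde x$ satisfies $\tilde x'<\tilde x$. Thus
$$\rho(x)\ge\operatorname{rank}(x)-\sqrt N.$$
Conversely, suppose $x'>x$ and $\rho(x')<\rho(x)$. Then $\tilde x'\le\tilde x\le x<x'$, so $x$ has the label of $x'$ as a prefix. If $x'$ is good, it is therefore among the $\sqrt N$ keys following $x$. Hence
$$\rho(x)\le\operatorname{rank}(x)+\sqrt N+E/2\le\operatorname{rank}(x)+E.\qquad∎$$

We can now describe the whole algorithm. If $D$ is not large, it uses Lemma 2. Otherwise it computes $\rho$ by steps 1–4 and continues:

5. Deliver each item $x$ to PE $\rho(x)$, using Lemma 7.
6. Recursively sort the aligned blocks of $W=2^{\lceil2D/3\rceil}$ PEs.
7. Remove the first $3E$ and the last $3E$ items of every block. Sort the removed items by Lemma 4 and merge them with the rest.

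**Theorem 1.** *Let $p$ be a power of two and $w\ge\log p$. A deterministic normal algorithm sorts $p$ strings of $w$ bits, one per PE, in $O(\log p)$ rounds. Messages and stored states have $O(w)$ bits, local computation per round is polynomial in $w$, and there is no precomputation. The same bounds hold on the $p$-node shuffle-exchange network.*

*Proof.* Call an item a *stray* if its rank lies outside the block to which step 5 sends it. By Lemma 8, a stray is either one of at most $E$ exceptional keys or is sent to one of the first $E$ or last $E$ positions of the block. So a block has at most $3E$ strays. Step 6 moves them to its ends, and step 7 removes them. The remaining items form a sorted sequence.

For large $D$ we have $6E\le W$, and the number of removed items is $6EN/W=O(N^{0.91})\le N^{0.95}$. Hence Lemma 4 applies, and the output is sorted.

If $D$ is not large, Lemma 2 gives $T(D)=O(D)$. Otherwise, for an absolute constant $c_0$,
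$$T(D)\le T(\lceil2D/3\rceil)+T(3u)+T(5u)+T(2u)+c_0D.$$
The four arguments sum to at most $2D/3+D/10+11\le0.8D$. By induction, $T(D)\le c_1D$ for any constant $c_1\ge5c_0$ that covers the base case. In all procedures the sequence of dimensions depends only on $D$ and $L$, so the algorithm is normal.

During a recursive call, a PE stores only the one item that takes part in the call. A call made from dimension $D$ lengthens the items by at most $4D$ bits, and the dimension shrinks to at most $0.7D$. Thus the strings to be sorted never have more than $w+d+4d/0.3<L$ bits. Outside recursive calls, a PE holds $O(1)$ items with $O(L)$ bits of bookkeeping each. All local computations are polynomial in $L$. Section 2.1 gives the statement for the shuffle-exchange network. ∎

By Section 2.2, every partial permutation can now be routed online in $O(\log p)$ rounds. Koch et al. [12] show that a butterfly with $\Theta(p)$ nodes can emulate the $p$-node shuffle-exchange network with constant slowdown. The round bound therefore also holds on the butterfly, if the input-independent setup of their emulation is not counted.

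## 7 Larger Inputs and Fewer Exchanges

With $n/p$ items per PE, each PE can simulate many nodes of a larger cube. Consecutive rounds of a normal algorithm use nearby dimensions, so many rounds can share one data exchange.

**Theorem 2.** *Let $n\ge p\ge2$ be powers of two, and let each PE hold $n/p$ words of $w\ge\log n$ bits. They can be sorted deterministically, with an input-independent communication pattern, in the following communication times.*

**(a)** *$O((\alpha+\beta n/p)\log p)$ on the shuffle-exchange network.*

**(b)** *$O(k(\alpha r+\beta n/p))$ if $p=r^k$ for integers $r,k$ with $r\le n/p$. Here the PEs form a $k$-dimensional grid of side length $r$, and only PEs that differ in a single coordinate communicate. The hidden constant does not depend on $k$.*

*Proof.* Suppose first that $n/p\ge2p^2$. Use columnsort with one column per PE. It needs two regular all-to-all exchanges and two shifts by one PE. Each can be performed one address bit at a time for (a), or one coordinate at a time for (b), with $O(n/p)$ words per PE in each step.

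Otherwise $\log n=O(\log p)$, and we simulate the algorithm of Theorem 1 on $n$ virtual PEs. Keeping the lowest $\log(n/p)$ virtual dimensions local gives (a).

For (b), let $t=\log r$ and divide the computation into $O(k)$ phases of $t$ rounds. A phase uses only dimensions from some interval $o,\dots,o+t-1$. For this phase, delete these $t$ bits from each virtual address, and let the highest $\log p$ remaining bits name the simulating PE. The whole phase is then local. We start and end with $o=0$.

Between phases, $o$ changes by at most $t$. This exchanges local address bits with at most $t$ consecutive bits of the PE address, which lie in at most two coordinates. So two regular all-to-all exchanges among at most $r$ PEs suffice. Each consists of fewer than $r$ matchings and takes time $O(\alpha r+\beta n/p)$. ∎

Both terms in (a) are best possible for $w\ge2\log n$. The network has diameter $\Omega(\log p)$ and bisection width $O(p/\log p)$ [14]. An item can consist of a rank followed by at least $w/2$ arbitrary bits, and the ranks can force every item across a bisection. Some link then carries $\Omega((n/p)\log p)$ words.

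Part (b) matches the asymptotic data exchange cost of $k$-level AMS-sort. It uses no randomness, balances the output perfectly, and needs only fixed exchanges within groups of $\sqrt[k]p$ PEs.

## 8 Conclusion

Measured in communication rounds, sorting bit strings and routing permutations on the shuffle-exchange network need no randomness to match the diameter up to a constant factor. Linear hashing supplies both the sample and the data delivery.

The result is asymptotic. With our parameters, the threshold constant $C$ exceeds $10^7$, so the algorithm does not compete with those of [2, 3] on real machines. It remains open whether the constants can be made moderate, and whether a constant number of standard word operations per round suffices.
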